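# Learning synaptic signs from firing activity: a counterexample, and a short proof for independent inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a synapse is excitatory or inhibitory is among the first things one would like to learn from a recording. The main theorem of Karbasi, Salavati and Vetterli (2018) asserts that hinge-loss minimization recovers this sign for leaky integrate-and-fire neurons in the limit of long recordings. We show that the theorem is false as stated, so it has no proof at full strength. Two networks with three inputs satisfy its hypotheses and produce identical recordings, yet disagree on a sign. We then give a short proof of a corrected statement. It assumes stationary ergodic activity, noise of full support, nondegenerate features, and an inference filter that overlaps the true one. The neuron under study must fire a Bernoulli train independent of all other input. Its sign is then recovered with a differentiable convex classification loss, provided the data are grouped into windows when the membrane resets. For the hinge loss we obtain strict recovery without reset, when all observed inputs are of this kind, the inference filters have infinite support, and the best fit beats every constant.

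**Keywords** Synaptic connectivity · Sign recovery · Hinge loss · Model misspecification

## 1 Introduction

Tracing synapses anatomically is slow, while recording many neurons at once has become routine. It is therefore tempting to fit a classifier that predicts a neuron's spikes from its inputs, and to read the synaptic types from the signs of the fitted weights. Theorem 1 of Karbasi et al. (2018) offers a guarantee for this procedure in the presence of noise, hidden neurons and an inexact membrane kernel.

This paper set out to simplify the proof of that theorem. That goal cannot be met, because the statement is false. Its hypotheses allow the observed inputs to be correlated, and correlation can conceal a sign from every estimator. With Gaussian noise, it can also drive the hinge-loss estimate to the opposite sign (Theorem 1 below).

We then prove a guarantee under different hypotheses, listed as (C1)–(C4) in Section 5.2. The principal restriction is that the neuron under study fires a Bernoulli train independent of all other input. The result is thus a repair for feed-forward input, and it is not the original theorem at full strength. Its proof rests on one observation: an extra excitatory spike can only help the target to fire. This fixes the slope of the risk at weight zero, and convexity then tells us on which side the optimum lies.

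## 2 Related work

The model and the estimator are those of Karbasi et al. (2018). We know of no other proof of their theorem and no published correction, and we use none of their lemmas. The danger of correlated activity is well documented. Soudry et al. (2015) address common input, and Das and Fiete (2020) show that mismatched models infer spurious connections even from unlimited data. In classification, Long and Servedio (2010) and Ben-David et al. (2012) defeat convex losses with simple distributions. Our counterexample is in their spirit.

On the positive side, Ruud (1983) and Li and Duan (1989) recover the direction of a weight vector under a misspecified link. They require the conditional mean of the covariates to be linear in the true index. Chang et al. (2026) treat the hinge loss under that condition, and show that class weights cure its degeneracy for imbalanced labels. Filtered spike trains do not in general satisfy the linearity condition.

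The closest argument to ours is that of Owen and Roediger (2014). They show that a logistic slope with a single covariate has the sign of the difference of the class means. The protection that an independent covariate enjoys against misspecification is familiar from randomized trials (Rosenblum and van der Laan 2009). Tomo et al. (2026) study the sign of such a covariate's coefficient under zero inflation. Our single-spike identity is the one behind the Margulis–Russo formula (Russo 1981), and our passage to finite samples follows Hjort and Pollard (1993).

Relative to this work, we contribute the following:

1. **A refutation**: under the published hypotheses, no estimator recovers all signs.
2. **A short proof for an independent input**: the noise law and the true filters may be unknown, and the other inputs may be correlated with one another.
3. **A treatment of reset**: labelling windows of time restores the monotonicity that a reset destroys.

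## 3 Model formulation and problem statement

**Neurons' model** Time is discrete. A target neuron receives spike trains $x_j(t)\in\{0,1\}$ through fixed weights $g_j$, for $1\le j\le n+m$. Each synapse has a nonnegative summable filter $\kappa_j$. With noise $v(t)$ and threshold $\theta$, put

$$K_{tj}=\sum_{s\ge0}\kappa_j(s)\,x_j(t-s),\qquad h(t)=\sum_{j=1}^{n+m}g_jK_{tj}+v(t). \tag{1}$$

The target fires at time $t$ if $h(t)>\theta$. The exponential filter with delay $d$ is $\kappa(s)=\rho^{s-d}\mathbf 1\{s\ge d\}$, where $0<\rho<1$.

In the model *with reset*, the sum defining $K_{tj}$ keeps only the spikes emitted after the target's last firing before $t$. Karbasi et al. (2018) write the kernel without reset in their Eq. (2) and with reset in their Eq. (36), so we consider both.

**Network model** The first $n$ inputs are observed and the other $m$ are hidden. We write $K$ for the $T\times n$ matrix of the $K_{tj}$ with $1\le t\le T$ and $j\le n$.

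**Problem statement** From the spikes of the target and of the observed inputs, we seek an estimate $w^*$ such that

$$\lim_{T\to\infty}\Pr\{g_iw_i^*>0\}=1 \tag{2}$$

for each observed $i$ with $g_i\ne0$.

## 4 The inference algorithm

Choose a nonnegative $T\times n$ inference kernel $K'$, with rows $K'_t$, and an integer $D\ge0$. Let $Y_t=+1$ if the target fires at least once in $[t-D,t]$, and $Y_t=-1$ otherwise. The estimate $(b^*,w^*)$ is any minimizer of

$$F_T(b,w)=\frac1T\Big[P(b,w)+\sum_{t=1}^TL\big(Y_t(b+K'_tw)\big)\Big]. \tag{3}$$

Here $P$ is a fixed finite convex penalty, such as $\|w\|_1$ or $\|w\|_2^2$. The loss $L:\mathbb R\to[0,\infty)$ is convex and nonincreasing, and it is differentiable at $0$ with $L'(0)<0$. Examples are the hinge loss $\max(0,1-u)$, its square, and the logistic loss. We call $b+K'_tw$ the *score*.

Taking $D=0$, a norm penalty and the hinge loss gives Problem II of Karbasi et al. (2018), which their Algorithms 1 and 2 are designed to solve. The intercept $b$ is the extra coordinate by which their footnote 3 absorbs the threshold.

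## 5 Theoretical analysis

We first state the published theorem and refute it. We then turn to conditions under which signs can be recovered.

### 5.1 Network with correlated inputs

The published assumptions are as follows.

- **(A1)** Each observed neuron has a positive firing rate.
- **(A2)** The noise has mean zero and is uncorrelated at large lags.
- **(A3)** The hidden trains are independent of one another.
- **(A4)** The hidden weights, regarded as random, have mean zero.
- **(A5)** Each presynaptic train is uncorrelated with itself at large lags.

**Claim** (Karbasi et al. 2018, Theorem 1) *If (A1)–(A5) hold, $K^\top K$ and $K'^\top K'$ are invertible, and $K^\top K'$ is positive definite, then their estimate satisfies (2) whenever $g_i\neq0$.*

Take $n=3$, $m=0$, $\theta=1$, $D=0$ and $K'=K$. Let every filter be $\kappa(s)=\rho^s$ with $0<\rho\le1/16$, so that spikes arrive within the time slot in which they are emitted. Let the $x_1(t)$ and $x_2(t)$ be independent fair bits, and let neuron 3 detect their coincidences: $x_3(t)=x_1(t)x_2(t)$. The noise is i.i.d. and independent of the trains. Consider the two weight vectors

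$$g=(2,-3,1)^\top,\qquad \tilde g=(2,-1,-1)^\top.$$

Both are balanced, in that their entries sum to zero.

**Theorem 1** *With or without reset, and for either noise law below, these networks satisfy (A1)–(A5). Almost surely they satisfy the matrix hypotheses of the Claim for all large $T$.*

*(a) If $v(t)$ is uniform on $[-\frac12,\frac12]$, then every estimator and every $T$ satisfy*

$$\Pr\nolimits_g\{g_3w_3^*>0\}+\Pr\nolimits_{\tilde g}\{\tilde g_3w_3^*>0\}\le1.$$

*In particular, the Claim is false.*

*(b) Let $v(t)$ be standard Gaussian, let the weights be $g$, and let $L$ be the hinge loss. If $\rho$ is small enough, then almost surely, for all large $T$, every minimizer of (3) has $w_3^*\le-3/2$, although $g_3=1$.*

(See Appendix A.1.) Part (a) covers every algorithm, so it does not depend on how the estimate in the Claim is interpreted. Part (b) shows that the failure is not an artifact of bounded noise.

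*Remark 1* The published proof uses its Lemma 3 to conclude that $\hat y^\top Br^\top rE\hat y\ge0$ for positive diagonal matrices $B,E$. For $r=(1,1,1)$, $\hat y=(1,-1,-1)^\top$, $B=\operatorname{diag}(3,1,1)$ and $E=I$, this quantity is $-1$. In addition, its Eq. (28) treats the labels as constants when averaging over the noise that generates them.

### 5.2 Network with an independent input and hidden traffic

We now build the inference kernel from nonnegative summable filters $\kappa'_j$, which are never reset:

$$K'_{tj}=\sum_{s\ge0}\kappa'_j(s)\,x_j(t-s).$$

Fix an observed neuron $i$. We replace the hypotheses of the Claim by the following.

- **(C1) Regular recording**: the process $(x_1(t),\dots,x_{n+m}(t),v(t))_{t\in\mathbb Z}$ is stationary and ergodic, and the covariance matrix of $K'_0$ is invertible.
- **(C2) Noise of full support**: given all presynaptic trains and the noise before time $0$, the conditional law of $v(0)$ almost surely gives positive mass to every nonempty open interval.
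- **(C3) Independent input**: the $x_i(t)$ are i.i.d. Bernoulli with mean $\alpha_i\in(0,1)$. This train is independent of the collection of all other presynaptic trains and the noise.
- **(C4) Compatible filter**: $\kappa_i(s)\kappa'_i(s)>0$ for some $s$. In the model with reset, also $\kappa'_i(s)=0$ for $s>D$.

The overlap in (C4) is a centred form of the published hypothesis on $K^\top K'$. Indeed, suppose there is no reset and (C3) holds for every observed neuron. Then the cross-covariance of $K_0$ and $K'_0$ is diagonal, with entries $\alpha_i(1-\alpha_i)\sum_s\kappa_i(s)\kappa'_i(s)$.

Under (C1) and (C2), the sequence $(K'_t,Y_t)$ is well defined, stationary and ergodic (see Appendix A). Write $Y=Y_0$ and define the risk

$$R(b,w)=\mathbb E\,L\big(Y(b+K'_0w)\big).$$

Let $Y^{s,1}$ and $Y^{s,0}$ be the values of $Y$ when $x_i(-s)$ is set to $1$ and to $0$, with all other presynaptic spikes and the noise unchanged. The first lemma describes the effect of this one spike.

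**Lemma 1** *Assume (C1)–(C4) and $g_i\ne0$, and let $\kappa_i'(s)>0$. Then $g_i(Y^{s,1}-Y^{s,0})\ge0$. If also $\kappa_i(s)>0$, the inequality is strict with positive probability.*

(See Appendix A.2.) Summing over the lags locates the minimizers of the risk.

**Lemma 2** *Assume (C1)–(C4) and $g_i\neq0$. Every minimizer $(b,w)$ of $R$ has $g_iw_i\ge0$. The inequality is strict if $R$ is differentiable at $(b,w)$.*

(See Appendix A.3.) The ergodic theorem carries this over to the estimate.

**Theorem 2** *Assume (C1)–(C4) and $g_i\ne0$. Almost surely, (3) has minimizers for all large $T$, and any choice of them satisfies*

$$\liminf_{T\to\infty}g_iw_i^*\ge0.$$

*If $R$ is differentiable at each of its minimizers, and in particular if $L$ is differentiable, then the inequality is strict and (2) holds.*

(See Appendix A.4.) For example, consider exponential filters with reset and unknown delays of at most $D$. One may let $K'_{tj}$ count the spikes of neuron $j$ in $[t-D,t]$ and use the squared hinge loss. Under (C1)–(C3), the sign of $g_i$ is then recovered.

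For the original hinge-loss estimator we have the following consequence. Put $p=\Pr\{Y=1\}$.

**Corollary 1** *Consider the model without reset, with $D=0$ and the hinge loss. Assume that (C1)–(C4) hold for every observed neuron, that every $\kappa'_j$ has infinite support, and that*

$$\min R<2\min(p,1-p). \tag{4}$$

*Then (2) holds for every observed $i$ with $g_i\ne0$. Condition (4) can be omitted if each loss term in (3) is divided by the empirical frequency of its label.*

(See Appendix A.5.) The filter conditions hold whenever $\kappa_j$ and $\kappa'_j$ are exponential, even if their delays and time constants differ. Condition (4) fails exactly when $R$ has a minimizer with $w=0$. This is the degeneracy that Chang et al. (2026) also remove by class weights.

## 6 Conclusion and future work

The main theorem of Karbasi et al. (2018) fails already for three inputs and an exactly known kernel. Its conclusion holds under (C1)–(C4) for differentiable losses, and for the hinge loss under the further conditions of Corollary 1. These positive results concern exact minimizers of (3), and we make no claim about finitely many steps of an iterative solver.

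The independence in (C3) cannot simply be deleted. Without reset, the network of Theorem 1(b) meets every other hypothesis of Theorem 2 and violates even its weak inequality. However, independence excludes most recurrent networks. It remains to determine how much dependence a synapse of given strength can tolerate.

## Appendix A. Proofs of Theorems and Lemmas

We begin with two preliminaries. The first is that the model of Section 5.2 is well defined. The synaptic input in (1) is bounded in absolute value by

$$G=\sum_j|g_j|\sum_s\kappa_j(s).$$

Thus $v(t)>\theta+G$ forces a spike and $v(t)<\theta-G$ forbids one, whatever the trains are. By (C1) and (C2), forced spikes almost surely occur arbitrarily far in the past. In the model with reset, running the dynamics from any of them determines all later output. In both models, $(K'_t,Y_t)$ is therefore a time-invariant measurable function of the trains and the noise up to time $t$. Hence it is stationary and ergodic. Applying (C2) at the successive times $-D,\dots,0$ also shows that, given the trains, both values of $Y$ have positive probability.

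The second preliminary is a version of Lemma 2 of Hjort and Pollard (1993).

**Lemma 3** *Let $R:\mathbb R^k\to\mathbb R$ be convex, with a nonempty compact set $M$ of minimizers. Let $U$ be the closed $\varepsilon$-neighbourhood of $M$, where $\varepsilon>0$. There is $\gamma>0$ such that every convex $F:\mathbb R^k\to\mathbb R$ with $\sup_U|F-R|<\gamma$ attains its minimum, and attains it only in $U$.*

*Proof* Let $2\gamma>0$ be the minimum of $R-\min R$ over the points at distance exactly $\varepsilon$ from $M$. Fix $\beta_0\in M$. At each of those points, $F>\min R+\gamma>F(\beta_0)$. The segment from $\beta_0$ to any $\beta\notin U$ contains such a point, so convexity gives $F(\beta)>F(\beta_0)$. Finally, $F$ is continuous and $U$ is compact. □

### A.1 Proof of Theorem 1

The row vector $x(t)$ is uniform on four patterns:

| $x$ | $000$ | $100$ | $010$ | $111$ |
|---|---|---|---|---|
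| $xg-\theta$ | $-1$ | $1$ | $-4$ | $-1$ |
| $x\tilde g-\theta$ | $-1$ | $1$ | $-2$ | $-1$ |

With or without reset,

$$0\le K_{tj}-x_j(t)\le\delta:=\frac{\rho}{1-\rho}\le\frac1{15}. \tag{5}$$

*Hypotheses.* The trains are i.i.d. in time, with rates $\frac12,\frac12,\frac14$. The noise is i.i.d. and centred, and there are no hidden neurons. So (A1)–(A5) hold.

Let $Q$ be the $4\times4$ matrix with rows $(1,x)$, one for each pattern. It maps $(b,w)$ to the four scores $u_x=b+xw$, and its inverse is given by

$$b=u_{000},\quad w_1=u_{100}-u_{000},\quad w_2=u_{010}-u_{000},\quad w_3=u_{111}-u_{100}-u_{010}+u_{000}. \tag{6}$$

Hence $\|Q^{-1}\|_\infty=4$ in the maximum row-sum norm. Almost surely all four patterns occur. By (5), four corresponding rows $(1,K_t)$ form a matrix within $3\delta<1/4$ of $Q$, which is therefore invertible. From then on $K$ has full column rank, even with a constant column appended. So $K^\top K=K'^\top K'=K^\top K'$ is positive definite.

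*Part (a).* For either weight vector, $h(t)-\theta$ differs from its entry in the table by at most $6\delta+\frac12\le\frac9{10}$. In both networks, the target therefore fires exactly when $x(t)=100$. The spikes, the reset times and the matrix $K$ all coincide. Any estimator, randomized or not, thus has the same law in both networks. Since $g_3=1=-\tilde g_3$, the two probabilities are those of the disjoint events $\{w_3^*>0\}$ and $\{w_3^*<0\}$.

*Part (b).* Let $Y_t^\circ=\operatorname{sign}(x(t)g+v(t)-\theta)$ and $p_x=\Pr\{Y_t^\circ=1\mid x(t)=x\}$. The hinge risk of the i.i.d. pairs $(x(t),Y_t^\circ)$ is

$$R^\circ(b,w)=\frac14\sum_x\big[p_xL(u_x)+(1-p_x)L(-u_x)\big].$$

As a function of $u_x$, each bracket has slopes $-p_x$, $1-2p_x$ and $1-p_x$ on the three intervals cut out by $\pm1$. Since $0<p_x<1$ and $p_x\neq\frac12$, its unique minimizer is

$$u_x=\operatorname{sign}(2p_x-1)=\operatorname{sign}(xg-\theta).$$

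By (6), the unique minimizer of $R^\circ$ is $b=-1$, $w=(2,0,-2)^\top$. Let $U$ be the closed ball of radius $\frac12$ about it, and take $\gamma$ from Lemma 3. Neither depends on $\rho$.

By (5), $Y_t\ne Y_t^\circ$ requires $|x(t)g+v(t)-\theta|\le6\delta$. The indicators $I_t$ of the latter events are i.i.d., with mean at most $12\delta/\sqrt{2\pi}\le5\delta$. The hinge loss is Lipschitz and the scores are bounded on $U$. So there is an absolute constant $C$ such that, throughout $U$,

$$\big|L(Y_t(b+K_tw))-L(Y^\circ_t(b+x(t)w))\big|\le C(\delta+I_t).$$

Apply the strong law of large numbers to the $I_t$ and to the frequencies of the eight values of $(x(t),Y_t^\circ)$. Since $P/T\to0$ uniformly on $U$, we obtain

$$\limsup_{T\to\infty}\ \sup_U|F_T-R^\circ|\le6C\delta\quad\text{almost surely.}$$

If $6C\delta<\gamma$, Lemma 3 eventually places every minimizer of $F_T$ in $U$, where $w_3\le-3/2$. □

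### A.2 Proof of Lemma 1

Call *high* the version in which $g_ix_i(-s)$ is larger, and call the other one *low*. For the inequality, we must show that if the high version is silent on $[-D,0]$, then so is the low one.

Without reset this is immediate, since the high potential is never below the low one. With reset, (C4) gives $s\le D$, so the two versions agree before time $-D$. Proceed by induction on $t\in[-D,0]$. If both versions are silent on $[-D,t-1]$, they have the same last reset before $t$. Hence $h^{\rm low}(t)\le h^{\rm high}(t)\le\theta$, and both are silent at $t$.

Now let $\kappa_i(s)>0$. By (C2), with positive probability $v(t)<\theta-G$ for all $-D\le t<0$. On this event both versions are silent on $[-D,-1]$, and their synaptic inputs at time $0$ differ by $|g_i|\kappa_i(s)>0$. These inputs are determined by the trains and the earlier noise. By (C2) again, with positive probability $v(0)$ puts $\theta$ strictly between the two potentials. Then only the high version fires. □

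### A.3 Proof of Lemma 2

Let $(b,w)$ minimize $R$, and centre the $i$-th feature:

$$Z=K'_{0i}-\mathbb EK'_{0i}=\sum_s\kappa'_i(s)\big(x_i(-s)-\alpha_i\big).$$

Then $b+K'_0w=S+w_iZ$, where $S$ is bounded and does not involve the train $x_i$. Changing the coefficient of $Z$ amounts to changing $w_i$ and $b$. So $w_i$ minimizes

$$f(z)=\mathbb E\,L\big(Y(S+zZ)\big).$$

Let $L'$ denote the right derivative, and put $\psi(\eta)=-\eta L'(\eta S)$ for $\eta=\pm1$. Convexity of $L$ gives

$$f(z)\ge f(0)-cz\quad\text{for all }z,\qquad\text{where } c=\mathbb E[Z\psi(Y)]. \tag{7}$$

By (C3), the bit $x_i(-s)$ is independent of $(S,Y^{s,0},Y^{s,1})$. Averaging over this bit in the $s$-th term of $Z$ yields

$$c=\alpha_i(1-\alpha_i)\sum_s\kappa'_i(s)\,\mathbb E\big[\psi(Y^{s,1})-\psi(Y^{s,0})\big]. \tag{8}$$

The sum and the expectation commute because $\kappa_i'$ is summable and $\psi$ is bounded.

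Next, $\psi(1)-\psi(-1)=-L'(S)-L'(-S)>0$, because $L'\le0$ everywhere and $L'(-|S|)\le L'(0)<0$. By Lemma 1, each term of (8) is therefore zero or has the sign of $g_i$. The term given by the overlap in (C4) is nonzero. Hence $g_ic>0$.

Since $f(w_i)\le f(0)$, inequality (7) gives $cw_i\ge0$, and so $g_iw_i\ge0$. If $w_i=0$ and $R$ is differentiable at $(b,w)$, then (7) forces $f'(0)=-c\ne0$. This contradicts minimality. □

### A.4 Proof of Theorem 2

We first check that $R$ has minimizers. Convexity and nonnegativity give $L(u)\ge|L'(0)|\max(0,-u)$, so

$$R(b,w)\ge|L'(0)|\;\mathbb E\max\big(0,-Y(b+K'_0w)\big).$$

The right side is continuous and positively homogeneous in $(b,w)$. It is positive for $(b,w)\ne0$: the score is nonzero with positive probability by (C1), and given the trains both labels are possible. Thus $R$ tends to infinity with $\|(b,w)\|$, and its set $M$ of minimizers is nonempty and compact.

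By Birkhoff's ergodic theorem, almost surely $F_T\to R$ at every rational point. Finite convex functions on $\mathbb R^k$ that converge to finite limits on a dense set converge uniformly on compact sets (Rockafellar 1970, Theorem 10.8). By Lemma 3, the minimizers of $F_T$ therefore exist for large $T$, and their distance to $M$ tends to zero. Hence

$$\liminf_{T\to\infty}g_iw_i^*\ge\min_{(b,w)\in M}g_iw_i.$$

By Lemma 2, this minimum is nonnegative, and it is positive if $R$ is differentiable on $M$. If $L$ is differentiable, then so is $R$, by dominated convergence, because $K'_0$ is bounded. □

### A.5 Proof of Corollary 1

The smallest risk with $w=0$ is

$$\min_b\,[pL(b)+(1-p)L(-b)]=2\min(p,1-p).$$

By (4), every minimizer of $R$ thus has some $w_j\ne0$. By Theorem 2, it suffices to prove that $R$ is differentiable at such a point.

The filter $\kappa'_j$ is summable and has infinite support. For any $N$, we can therefore choose $N$ lags with positive coefficients, each less than half the one before. The $2^N$ subset sums of these coefficients are distinct. Condition on all presynaptic spikes except those of neuron $j$ at these lags. By (C3), the score then takes any given value with probability at most $\max(\alpha_j,1-\alpha_j)^N$. Letting $N\to\infty$ shows that the score almost surely avoids $\pm1$. The integrand defining $R$ is thus almost surely differentiable at $(b,w)$. It is also uniformly Lipschitz, so $R$ is differentiable there by dominated convergence.

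With class weights, the limiting risk and the function $\psi$ acquire the positive factors $1/p$ for the label $+1$ and $1/(1-p)$ for the label $-1$. The proofs of Lemma 2 and Theorem 2, and the preceding paragraph, are otherwise unchanged. The risk at $w=0$ becomes $L(b)+L(-b)$, which is minimized at $b=0$. If some minimizer had $w=0$, then $(0,0)$ would be a minimizer too. But the score there is $0$, so the risk is differentiable there, and Lemma 2 rules this out because $g_i\ne0$. Hence every minimizer has $w\neq0$, and (4) is not needed. □
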